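# Exact Conditions for Data-driven Model Reference Control without Slater or Eigenvalue Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In approximate model reference control, one controller must bring every system that explains a noisy data set within a prescribed tolerance of a reference model. For input/state data with noise bounded by a quadratic matrix inequality, necessary and sufficient conditions for doing so with guaranteed stability are known under a Slater condition together with an eigenvalue assumption, or for zero tolerance. This paper removes these assumptions. The new conditions involve only scalar multipliers, and the gains follow in closed form. On a family of examples, the admissible noise level exceeds that of any design with a common quadratic Lyapunov function by an unbounded factor. We also characterize when all matching controllers stabilize the systems that explain the data and meet a given tracking bound. For rational problem data, all these conditions can be decided in polynomial time.

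**Index Terms.** Data informativity, model reference control, real stability radius, quadratic matrix inequalities.

## I. Introduction

A convenient way to specify the response of a feedback loop is to write down a model that it should imitate. Model reference control (MRC) turns such a specification into gains. For an unknown plant, these gains can be adapted online [2] or computed from a recorded experiment, as in [3] for persistently exciting data.

The informativity framework [4] asks whether one controller works for all systems that the experiment has not ruled out. For noise bounded by a quadratic matrix inequality (QMI), these systems form a matrix ellipsoid, and many design problems become linear matrix inequalities (LMIs) [5], [6].

Wang, Baldi and van Waarde [1] developed this framework for MRC. Their main result [1, Thm. 4] characterizes informativity for approximate MRC with guaranteed stability. Unless the tolerances are zero, it needs two assumptions. The data must satisfy a Slater condition, and a matrix built from the reference model and the tolerance must have no imaginary eigenvalues. The second assumption confines positive answers to cases with a common quadratic Lyapunov function, a requirement known to be conservative [7]. Later work connects informativity with adaptive control [8], [9], and the eigenvalue assumption reappears in [9, Thm. 2].

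We keep the setting of [1], namely input/state data, a QMI noise model and a Schur reference model. Our contributions are as follows.

- We characterize informativity for approximate MRC without the Slater condition (Theorem 1). Each gain is replaced by at most one scalar unknown and is recovered by a formula.
- We characterize informativity for approximate MRC with guaranteed stability without either assumption (Theorem 3). For a system of order $n$, the stability condition needs to be checked at only $O(n^2)$ frequencies (Corollary 1). Theorem 6 shows that the gain in admissible noise over [1, Thm. 4] can be arbitrarily large.
- The notion in [1] asks for stability of the whole tolerance set, including systems that contradict the data. We characterize when every matching controller stabilizes the systems that explain the data, optionally with a bound on the tracking error (Theorem 4). For rational problem data, all three notions are decidable in polynomial time (Theorem 5).

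The main tools are known. Theorem 1 uses matrix completion [10], and a similar elimination of the gain appears for quadratic stabilization in [5]. The stability test is a reformulation of the real stability radius formula of Qiu et al. [11]. The complexity bounds rest on an algorithm of Grigoriev and Pasechnik [12], which extends work of Barvinok [13].

Section II collects these tools. Section III treats matching, and Section IV adds stability. Section V studies guarantees for the systems that explain the data. Section VI compares noise levels in an example, and Section VII concludes.

## II. Preliminaries

### A. Notations

We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, $A^\dagger$ for the Moore–Penrose inverse and $A^*$ for the conjugate transpose. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\sigma_2$ is the second largest singular value. The operator $\operatorname{col}$ stacks its arguments, $e_i$ is a standard basis vector, and $\star$ denotes a block determined by symmetry. A matrix is Schur if its spectral radius is less than one. We often use the fact that

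$$\begin{bmatrix}P&W\\ \star&C\end{bmatrix}\ge0\iff P\ge0,\ \ \operatorname{im}W\subseteq\operatorname{im}P,\ \ C\ge W^\top P^\dagger W.\tag{1}$$

### B. Quadratic matrix inequalities

For $\Pi\in\mathbb S^{q+r}$, let $\mathcal Z_r(\Pi)$ be the set of $Z\in\mathbb R^{r\times q}$ with $\operatorname{col}(I,Z)^\top\Pi\operatorname{col}(I,Z)\ge0$. Let $\mathbf\Pi_{q,r}$ be the set of $\Pi$ whose blocks satisfy

$$\Pi_{22}\le0,\qquad \ker\Pi_{22}\subseteq\ker\Pi_{12},\qquad \Pi_{11}-\Pi_{12}\Pi_{22}^\dagger\Pi_{21}\ge0 .$$

**Lemma 1** (Matrix S-lemma, [5, Thm. 4.7]). Let $\Pi\in\mathbf\Pi_{q,r}$ with $\Pi\not\le0$, and let $\Pi'\in\mathbb S^{q+r}$. Then $\mathcal Z_r(\Pi)\subseteq\mathcal Z_r(\Pi')$ if and only if $\Pi'-\alpha\Pi\ge0$ for some $\alpha\ge0$.

The next two lemmas are standard. We include proofs that cover singular matrices.

**Lemma 2** (Completion, cf. [10]). There exists $Z$ with

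$$\begin{bmatrix}P_{11}&P_{12}&P_{13}\\ \star&P_{22}&Z\\ \star&\star&P_{33}\end{bmatrix}\ge0$$

if and only if the principal submatrices on blocks $\{1,2\}$ and $\{1,3\}$ are positive semidefinite. In that case $Z=P_{12}^\top P_{11}^\dagger P_{13}$ works.

*Proof.* Necessity is clear. For the stated $Z$, the Schur complement with respect to $P_{11}$ is block diagonal. Its blocks are the Schur complements of the two submatrices, so (1) gives sufficiency. ∎

**Lemma 3.** Let $Q\ge0$ and $S\ge0$. Given real $G$ and $\Xi$, there exists a real $Y$ with $YSY^\top\le Q$ and $YSG=\Xi$ if and only if

$$\begin{bmatrix}Q&\Xi\\ \star&G^\top SG\end{bmatrix}\ge0 .$$

*Proof.* If $Y$ exists, this matrix is at least $\operatorname{col}(Y,G^\top)S\operatorname{col}(Y,G^\top)^\top$. Conversely, $Y=\Xi(G^\top SG)^\dagger G^\top$ works, by (1) with the two diagonal blocks interchanged. ∎

### C. Real perturbations and quadratic maps

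**Lemma 4** ([11]). For $G\in\mathbb C^{n\times n}$, let $\mu_{\mathbb R}(G)$ be the reciprocal of $\min\{\|\Delta\|:\Delta\in\mathbb R^{n\times n},\ \det(I-\Delta G)=0\}$, and zero if no such $\Delta$ exists. Then

$$\mu_{\mathbb R}(G)=\inf_{\beta\in(0,1]}\sigma_2(G_\beta),\qquad G_\beta:=\begin{bmatrix}\operatorname{Re}G&-\beta\operatorname{Im}G\\ \beta^{-1}\operatorname{Im}G&\operatorname{Re}G\end{bmatrix}.$$

**Lemma 5** ([12]). Fix $k$. Let $q:\mathbb R^\ell\to\mathbb R^k$ have polynomial components of degree at most two, and let $\pi$ be a polynomial of degree $d$ in $k$ variables, all with rational coefficients. Whether $\pi(q(\xi))=0$ has a real solution can be decided in time polynomial in $\ell$, $d$ and the bit size of the coefficients.

## III. Approximate MRC without a Slater Condition

We consider the system and reference model

$$x(t+1)=A_{\rm s}x(t)+B_{\rm s}u(t)+w(t),\tag{2}$$

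$$x_{\rm m}(t+1)=A_{\rm m}x_{\rm m}(t)+B_{\rm m}r(t),\tag{3}$$

with $x,x_{\rm m},w\in\mathbb R^n$, $u\in\mathbb R^m$ and $r\in\mathbb R^p$. The pair $(A_{\rm s},B_{\rm s})$ is unknown, $A_{\rm m}$ is Schur, and the controller is $u=Kx+Lr$.

An experiment on (2) gives $X_-=[x(0)\cdots x(T-1)]$, $X_+=[x(1)\cdots x(T)]$ and $U_-=[u(0)\cdots u(T-1)]$. The noise satisfies $[w(0)\cdots w(T-1)]^\top\in\mathcal Z_T(\Phi)$ for a known $\Phi\in\mathbf\Pi_{n,T}$. The systems that explain the data form the nonempty set

$$\Sigma=\{(A,B):(X_+-AX_--BU_-)^\top\in\mathcal Z_T(\Phi)\}.$$

Fix tolerances $D^A,D^B\ge0$ and weights $\Gamma^A,\Gamma^B>0$. Let $\Sigma^{K,L}$ be the set of $(A,B)$ with

$$\begin{aligned}(A+BK-A_{\rm m})\Gamma^A(A+BK-A_{\rm m})^\top&\le D^A,\\ (BL-B_{\rm m})\Gamma^B(BL-B_{\rm m})^\top&\le D^B.\end{aligned}\tag{4}$$

This setting is in force throughout. It is that of [1], except that the weights need not be diagonal.

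**Definition 1** ([1]). Gains $K,L$ are *matching* if $\Sigma\subseteq\Sigma^{K,L}$. The data are *informative for approximate MRC* if matching gains exist.

We first choose convenient coordinates. We have $(A,B)\in\Sigma$ if and only if $[A\ B]^\top\in\mathcal Z_{n+m}(N)$, where

$$N=\begin{bmatrix}I&X_+\\0&-X_-\\0&-U_-\end{bmatrix}\Phi\begin{bmatrix}I&X_+\\0&-X_-\\0&-U_-\end{bmatrix}^\top.\tag{5}$$

In this setting $N\in\mathbf\Pi_{n,n+m}$, as shown in the proof of [1, Thm. 2]. Define

$$S=\begin{bmatrix}S_1&S_{xu}\\ \star&S_u\end{bmatrix}=-N_{22},\qquad [\hat A\ \ \hat B]=N_{12}S^\dagger,\qquad Q=N_{11}+N_{12}S^\dagger N_{21},\tag{6}$$

with $S_1\in\mathbb S^n$, and

$$\begin{gathered}K_0=S_{xu}^\top S_1^\dagger,\qquad S_2=S_u-K_0S_1K_0^\top,\qquad A_0=\hat A+\hat BK_0,\\ H=\hat BS_2\hat B^\top,\qquad \Theta=I-HH^\dagger.\end{gathered}\tag{7}$$

The matrices $Q,S_1,S_2,H$ are positive semidefinite. Put $Y_1=A+BK_0-A_0$ and $Y_2=B-\hat B$. Completing the square twice shows that $(A,B)\in\Sigma$ if and only if

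$$Y_1S_1Y_1^\top+Y_2S_2Y_2^\top\le Q.\tag{8}$$

The same computation shows that $N$ is congruent to $\operatorname{diag}(Q,-S_1,-S_2)$. Hence the Slater condition $N\not\le0$ of [1] means $Q\neq0$.

The two requirements in (4) have the same form. We describe them by quadruples $\mathcal P=(E,M,D,\Gamma)$:

$$\mathcal P^A=(I_n,\ A_0-A_{\rm m},\ D^A,\ \Gamma^A),\qquad \mathcal P^B=(0_{n\times p},\ -B_{\rm m},\ D^B,\ \Gamma^B).\tag{9}$$

We say that $J$ *solves* $\mathcal P$ if, for all $Y_1,Y_2$ satisfying (8),

$$V\Gamma V^\top\le D,\qquad\text{where } V=M+\hat BJ+Y_1E+Y_2J.\tag{10}$$

Thus $K,L$ are matching if and only if $K-K_0$ solves $\mathcal P^A$ and $L$ solves $\mathcal P^B$. Write $P_\alpha=\operatorname{diag}(D-\alpha Q,\alpha S_1,\alpha S_2)$.

**Lemma 6.** If $Q\ne0$, then $J$ solves $\mathcal P$ if and only if, for some $\alpha\ge0$,

$$\begin{bmatrix}P_\alpha&\operatorname{col}(M+\hat BJ,\,E,\,J)\\ \star&\Gamma^{-1}\end{bmatrix}\ge0.\tag{11}$$

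If $Q=0$, then $J$ solves $\mathcal P$ if and only if

$$\operatorname{im}E\subseteq\operatorname{im}S_1,\qquad\operatorname{im}J\subseteq\operatorname{im}S_2,\qquad(M+\hat BJ)\Gamma(M+\hat BJ)^\top\le D.\tag{12}$$

In both cases, every solution satisfies the two inclusions in (12).

*Proof.* Let $W=\operatorname{col}(M+\hat BJ,E,J)$, so that $V=[I\ Y_1\ Y_2]W$. For $Q\ne0$, apply Lemma 1 with $\Pi=\operatorname{diag}(Q,-S_1,-S_2)$ and $\Pi'=\operatorname{diag}(D,0,0)-W\Gamma W^\top$. A Schur complement gives (11), and (1) gives the inclusions.

For $Q=0$, (8) describes the subspace $Y_1S_1=0$, $Y_2S_2=0$. Since $\Gamma>0$, (10) requires $V$ to be bounded on this subspace. This happens exactly when $Y_1E$ and $Y_2J$ vanish on it, that is, when the inclusions hold. Then $V=M+\hat BJ$. ∎

Up to congruence, (11) is the LMI of [1, Thm. 2]. We now eliminate $J$. Let $\mathcal A(\mathcal P)$ be the closed, possibly empty, interval of $\alpha\ge0$ such that

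$$D\ge\alpha Q,\qquad\begin{bmatrix}D+\alpha(H-Q)&0\\0&\alpha S_1\end{bmatrix}\ge\begin{bmatrix}M\\E\end{bmatrix}\Gamma\begin{bmatrix}M\\E\end{bmatrix}^\top.\tag{13}$$

We call $\mathcal P$ *feasible* if either $Q\neq0$ and $\mathcal A(\mathcal P)\ne\emptyset$, or $Q=0$ and

$$\operatorname{im}E\subseteq\operatorname{im}S_1,\qquad\Theta(D-M\Gamma M^\top)\Theta\ge0.\tag{14}$$

**Theorem 1.** The data are informative for approximate MRC if and only if $\mathcal P^A$ and $\mathcal P^B$ are feasible. A feasible $\mathcal P$ is solved by

$$J=-\alpha S_2\hat B^\top\big(D+\alpha(H-Q)\big)^\dagger M,\quad\alpha\in\mathcal A(\mathcal P),\qquad\text{if }Q\ne0,\tag{15}$$

$$J=S_2\hat B^\top H^\dagger\big(D(\Theta D\Theta)^\dagger-I\big)M,\qquad\text{if }Q=0.\tag{16}$$

If $J^A,J^B$ are obtained in this way from $\mathcal P^A,\mathcal P^B$, then $K=K_0+J^A$ and $L=J^B$ are matching.

*Proof.* We show that $\mathcal P$ has a solution if and only if it is feasible. In (11), subtract $\hat B$ times the third block row from the first, and do the same for the columns. This gives the equivalent inequality

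$$\begin{bmatrix}D+\alpha(H-Q)&0&-\alpha\hat BS_2&M\\ \star&\alpha S_1&0&E\\ \star&\star&\alpha S_2&J\\ \star&\star&\star&\Gamma^{-1}\end{bmatrix}\ge0.\tag{17}$$

The submatrix on blocks $\{1,2,3\}$ is congruent to $P_\alpha$. For $\alpha\ge0$, it is positive semidefinite exactly when $D\ge\alpha Q$. The submatrix on blocks $\{1,2,4\}$ is positive semidefinite exactly when the second inequality in (13) holds.

(*Sufficiency*): If $Q\ne0$ and $\alpha\in\mathcal A(\mathcal P)$, apply Lemma 2 to (17), with the first two blocks merged. It yields (15), which solves $\mathcal P$ by Lemma 6.

Now let $Q=0$ and assume (14). Put $D_0=\Theta D\Theta$ and $V=DD_0^\dagger M$, and note that $D_0^\dagger=\Theta D_0^\dagger\Theta$. By (14), $\operatorname{im}\Theta M\subseteq\operatorname{im}D_0$, so $\Theta V=D_0D_0^\dagger\Theta M=\Theta M$. Moreover,

$$V\Gamma V^\top=DD_0^\dagger(\Theta M\Gamma M^\top\Theta)D_0^\dagger D\le DD_0^\dagger D\le D,$$

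because $D^{1/2}D_0^\dagger D^{1/2}$ is an orthogonal projector. The matrix (16) satisfies $\hat BJ=(I-\Theta)(V-M)=V-M$. Hence (12) holds.

(*Necessity*): Let $J$ solve $\mathcal P$. If $Q\ne0$, then (17) holds for some $\alpha\geq0$, and its two submatrices give $\alpha\in\mathcal A(\mathcal P)$. If $Q=0$, then $\operatorname{im}\hat BJ\subseteq\operatorname{im}\hat BS_2=\operatorname{im}H$, so $\Theta\hat BJ=0$. Multiplying the inequality in (12) by $\Theta$ on both sides gives (14). ∎

The case $Q=0$ does need its own condition.

**Example 1.** Let $A_{\rm s}=\operatorname{diag}(0.5,1)$, $A_{\rm m}=\operatorname{diag}(0.9,0)$ and $B_{\rm s}=B_{\rm m}=e_2$. Take $\Phi=\operatorname{diag}(0,-I)$, $x(0)=e_1$ and $U_-=[0\ \ 1\ \ 0]$. Then $S>0$, $Q=0$ and $\Theta=e_1e_1^\top$. Let $D^A=0.16I$ and $D^B=0$, with identity weights.

For $\mathcal P^A$, the first row of $M+\hat BJ$ is $[-0.4\ \ 0]$ for every $J$. Both quadruples satisfy (14), so the data are informative. However, (11) is infeasible for $\mathcal P^A$. Its Schur complement with respect to $\Gamma^{-1}$ has $(1,1)$ entry $0$ and $(1,3)$ entry $0.4$.

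## IV. Stability Guarantees without an Eigenvalue Assumption

Matching gains need not stabilize the system [1, Ex. 2]. This motivates the following notion.

**Definition 2** ([1]). The data are *informative for approximate MRC with guaranteed stability* if there are matching gains $K,L$ such that $A+BK$ is Schur for every $(A,B)\in\Sigma^{K,L}$.

The relevant set of closed-loop matrices is

$$\begin{aligned}\mathcal E&=\{F\in\mathbb R^{n\times n}:(F-A_{\rm m})\Gamma^A(F-A_{\rm m})^\top\le D^A\}\\&=\{A_{\rm m}+(D^A)^{1/2}\Delta(\Gamma^A)^{-1/2}:\Delta\in\mathbb R^{n\times n},\ \|\Delta\|\le1\}.\end{aligned}\tag{18}$$

For $\zeta,\eta\in\mathbb C$, let $\Psi(\zeta,\eta)=D^A-(\zeta I-A_{\rm m})\Gamma^A(\eta I-A_{\rm m})^\top$. For real $\kappa$, define the Hermitian matrix

$$\Omega(\lambda,\kappa)=\begin{bmatrix}\Psi(\lambda,\bar\lambda)&\kappa\Psi(\lambda,\lambda)\\ \kappa\Psi(\bar\lambda,\bar\lambda)&\Psi(\bar\lambda,\lambda)\end{bmatrix}.\tag{19}$$

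We say that a point $\lambda$ of the unit circle *passes* if $\Omega(\lambda,\kappa)$ has at least $2n-1$ negative eigenvalues for some $\kappa\in[0,1)$. The next theorem expresses Lemma 4 in these terms.

**Theorem 2.** All matrices in $\mathcal E$ are Schur if and only if every point of the unit circle passes.

*Proof.* The set $\mathcal E$ is convex and contains the Schur matrix $A_{\rm m}$. By continuity of the spectral radius, all its members are Schur if and only if none has an eigenvalue on the unit circle.

Fix $|\lambda|=1$ and put $G=(\Gamma^A)^{-1/2}(\lambda I-A_{\rm m})^{-1}(D^A)^{1/2}$. For $F$ as in (18),

$$\det(\lambda I-F)=\det(\lambda I-A_{\rm m})\det(I-\Delta G).$$

So no member of $\mathcal E$ has the eigenvalue $\lambda$ if and only if $\mu_{\mathbb R}(G)<1$. By Lemma 4, this holds if and only if $G_\beta G_\beta^\top-I$ has at least $2n-1$ negative eigenvalues for some $\beta\in(0,1]$.

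The map $\beta\mapsto\kappa=(1-\beta^2)/(1+\beta^2)$ is a bijection from $(0,1]$ onto $[0,1)$. Put

$$\mathcal G=\begin{bmatrix}G&0\\0&\bar G\end{bmatrix},\qquad R=\begin{bmatrix}\beta I&\beta I\\-iI&iI\end{bmatrix},\qquad W_\kappa=\begin{bmatrix}I&\kappa I\\ \kappa I&I\end{bmatrix}.$$

Direct multiplication gives $G_\beta R=R\mathcal G$ and $(R^*R)^{-1}=\frac{1+\beta^2}{4\beta^2}W_\kappa$. Therefore

$$R^{-1}(G_\beta G_\beta^\top-I)(R^{-1})^*=\tfrac{1+\beta^2}{4\beta^2}\,(\mathcal GW_\kappa\mathcal G^*-W_\kappa).$$

The matrix $C=\operatorname{diag}\big((\lambda I-A_{\rm m})(\Gamma^A)^{1/2},\,(\bar\lambda I-A_{\rm m})(\Gamma^A)^{1/2}\big)$ is invertible, and

$$C(\mathcal GW_\kappa\mathcal G^*-W_\kappa)C^*=\Omega(\lambda,\kappa).$$

Hence $\Omega(\lambda,\kappa)$ and $G_\beta G_\beta^\top-I$ have the same inertia. ∎

We can now state the main result.

**Theorem 3.** Let $A_{\rm m}$ be Schur, $D^A,D^B\ge0$ and $\Gamma^A,\Gamma^B>0$. Data generated by (2) under a noise model $\Phi\in\mathbf\Pi_{n,T}$ are informative for approximate MRC with guaranteed stability if and only if

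1. $\mathcal P^A$ and $\mathcal P^B$ are feasible, and
2. for every $|\lambda|=1$, there is $\kappa\in[0,1)$ such that $\Omega(\lambda,\kappa)$ has at least $2n-1$ negative eigenvalues.

In that case, the gains of Theorem 1 meet the requirements of Definition 2.

*Proof.* (*Sufficiency*): Theorem 1 gives matching gains. Every $(A,B)\in\Sigma^{K,L}$ has $A+BK\in\mathcal E$, and this matrix is Schur by Theorem 2.

(*Necessity*): Let $K,L$ be as in Definition 2. Condition 1 follows from Theorem 1. Since $(A_{\rm s},B_{\rm s})\in\Sigma^{K,L}$, the matrix $B_{\rm s}$ satisfies the second inequality in (4). Thus $(F-B_{\rm s}K,B_{\rm s})\in\Sigma^{K,L}$ for every $F\in\mathcal E$. Every such $F$ is therefore Schur, and Theorem 2 gives condition 2. ∎

**Remark 1.** The matrix $\Omega(1,\kappa)$ has twice as many negative eigenvalues as $\Psi(1,1)$. So $\lambda=1$ passes exactly when $\Psi(1,1)<0$, which is the stability inequality of [1, Thm. 4]. This inequality alone is insufficient, as $A_{\rm m}=-0.9$, $D^A=0.04$, $\Gamma^A=1$ shows.

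Together with the eigenvalue assumption, it yields a common quadratic Lyapunov function for $\mathcal E$ (see the proof of [1, Thm. 3]). The LMI used there forces $\Omega(\lambda,0)<0$ on the whole circle. The positive cases of [1] are thus covered by $\kappa=0$.

**Remark 2.** The proof of Theorem 2 also applies to Hurwitz stability, with $A_{\rm m}$ Hurwitz and the imaginary axis in place of the circle. After transposition, this gives an exact test for the ellipsoid of [9, Thm. 2] without its eigenvalue assumption.

Condition 2 can be examined numerically with algorithms for the real stability radius [14]. It also reduces to finitely many frequencies, by the projection step of cylindrical algebraic decomposition [15].

On the unit circle, $\Omega(\lambda,\kappa)$ is unitarily similar to $\Omega(\lambda,-\kappa)$ and to $\Omega(\bar\lambda,\kappa)$. After conjugation by $\operatorname{diag}(I,\lambda I)$, its entries are real combinations of $\lambda^{-1},1,\lambda$. Hence

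$$\det\Omega(\lambda,\kappa)=f(\operatorname{Re}\lambda,\kappa^2)$$

for a real polynomial $f(c,\tau)$ of degree at most $2n$ in $c$ and at most $n$ in $\tau$.

**Corollary 1.** Condition 2 requires $\Psi(1,1)<0$. Suppose this holds. Let $g$ be the square-free part of $\tau(1-\tau)f(c,\tau)$, and let $h(c)$ be the resultant of $g$ and $\partial g/\partial\tau$ with respect to $\tau$. Then $h$ is nonzero and has degree at most $2n(2n+3)$. Condition 2 holds if and only if $c+i\sqrt{1-c^2}$ passes for every root $c\in[-1,1]$ of $h$.

*Proof.* The first claim is in Remark 1. Since $f(1,\tau)=(1-\tau)^n\det\Psi(1,1)^2$, we have $f\ne0$. The polynomial $g$ is square-free and has positive degree in $\tau$, so $h\ne0$. The Sylvester matrix has size at most $2n+3$ and entries of degree at most $2n$, which gives the degree bound.

Identify $c\in[-1,1]$ with $\lambda=c+i\sqrt{1-c^2}$, and suppose $h(c_0)\ne0$. Then $g(c_0,\cdot)$ has full degree and simple roots, two of which are $0$ and $1$. For $c$ near $c_0$, the roots in $[0,1]$ are therefore continuous functions

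$$0=\tau_0(c)<\tau_1(c)<\dots<\tau_k(c)=1,$$

with $k$ constant. Between consecutive graphs, $\Omega(\lambda,\sqrt\tau)$ is nonsingular and so has constant inertia. Having at least $2n-1$ negative eigenvalues is an open condition. Thus $c$ passes if and only if one of these regions has that property. It follows that either all points near $c_0$ pass or none does.

The points that fail form a closed subset of $[-1,1]$ not containing $1$. If this set is nonempty, its maximum is a limit of passing points, and is therefore a root of $h$. ∎

At each remaining frequency, $\Omega$ is affine in $\kappa$, so its rank drops at no more than $2n$ values of $\kappa$. It suffices to test one $\kappa$ in each of the open subintervals of $(0,1)$ that these values determine.

## V. Guarantees for the Systems that Explain the Data

The set $\mathcal E$ is symmetric about $A_{\rm m}$, whereas the closed loops allowed by the data need not be. This can make Definition 2 unattainable even when matching is harmless.

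**Example 2.** In Example 1, every matching gain $K=[k_1\ \ k_2]$ has $|1+k_2|\le0.4$. The closed-loop eigenvalues are $0.5$ and $1+k_2$, so every matching gain is stabilizing. Yet Definition 2 fails for all tolerances and weights. Indeed, if $\mathcal E$ contains $F=A_{\rm s}+B_{\rm s}K$, then it contains $2A_{\rm m}-F$, which has the eigenvalue $1.3$.

We therefore ask for guarantees on $\Sigma$ only. We also include the transfer matrix from $r$ to the tracking error $x-x_{\rm m}$,

$$G_e(z)=(zI-A-BK)^{-1}BL-(zI-A_{\rm m})^{-1}B_{\rm m}.$$

**Definition 3.** Let $\gamma\in(0,\infty]$. Gains $K,L$ are *$\gamma$-safe* if $A+BK$ is Schur and $\max_{|z|=1}\|G_e(z)\|<\gamma$ for every $(A,B)\in\Sigma$. The data are *informative for $\gamma$-safe MRC* if matching gains exist and all of them are $\gamma$-safe.

For $\gamma=\infty$, this says that approximate matching is possible and implies stability. Definition 2 implies it, since all matching closed loops lie in $\mathcal E$. Example 2 shows that the converse fails.

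A violation at one frequency involves each gain only through its action on one complex vector, that is, on two real vectors. The next lemma describes the actions that matching gains can have. Bold letters denote real matrices with two columns.

**Lemma 7.** Let $\mathcal P$ be feasible and put $C=\mathbf x^\top\Gamma^{-1}\mathbf x$. If $Q\ne0$, some solution $J$ of $\mathcal P$ satisfies $J\mathbf x=\mathbf u$ if and only if

$$\begin{bmatrix}P_\alpha&\operatorname{col}(M\mathbf x+\hat B\mathbf u,\,E\mathbf x,\,\mathbf u)\\ \star&C\end{bmatrix}\ge0\quad\text{for some }\alpha\in\mathcal A(\mathcal P).\tag{20}$$

If $Q=0$, such a solution exists if and only if

$$\begin{bmatrix}D&M\mathbf x+\hat B\mathbf u\\ \star&C\end{bmatrix}\ge0\quad\text{and}\quad\begin{bmatrix}\alpha S_2&\mathbf u\\ \star&C\end{bmatrix}\ge0\quad\text{for some }\alpha\ge0.\tag{21}$$

*Proof.* (*Sufficiency*): If $\mathbf xv=0$, then $Cv=0$, and either condition forces $\mathbf uv=0$. We may therefore discard dependent columns and assume that $\mathbf x$ has full column rank, possibly with no columns. Extend it to an invertible matrix $Z=[\mathbf x\ \ Z']$.

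Let $Q\ne0$. Multiply the last block column of (17) by $Z$ and the last block row by $Z^\top$, and prescribe $J\mathbf x=\mathbf u$. Only the block $JZ'$ remains unspecified. Deleting the third block row and column leaves a positive semidefinite matrix, because $\alpha\in\mathcal A(\mathcal P)$. Deleting those belonging to $Z'$ leaves a matrix congruent to the one in (20). Lemma 2 supplies $JZ'$, and the resulting $J$ satisfies (17).

Let $Q=0$. By (21), $\operatorname{im}\mathbf u\subseteq\operatorname{im}S_2$, so $\Theta\hat B\mathbf u=0$. The prescriptions $\Theta V=\Theta M$ and $V\mathbf x=M\mathbf x+\hat B\mathbf u$ on a matrix $V$ are thus compatible. In an orthonormal basis adapted to $\operatorname{im}\Theta\oplus\operatorname{im}H$, they leave only the block $(I-\Theta)VZ'$ unspecified in

$$\begin{bmatrix}D&VZ\\ \star&Z^\top\Gamma^{-1}Z\end{bmatrix}.$$

The two specified principal submatrices are positive semidefinite by (14) and (21). Lemma 2 gives $V$ with $V\Gamma V^\top\le D$. Define $J$ by $J\mathbf x=\mathbf u$ and $JZ'=S_2\hat B^\top H^\dagger(V-M)Z'$. Then $M+\hat BJ=V$, and (12) holds.

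(*Necessity*): If $Q\ne0$, then (11) holds with some $\alpha\in\mathcal A(\mathcal P)$. Multiplying its last block column by $\mathbf x$ and its last block row by $\mathbf x^\top$ gives (20). If $Q=0$, then (12) holds, and hence $J\Gamma J^\top\le\alpha S_2$ for large $\alpha$. Schur complements and the same multiplication give (21). ∎

We write $(\mathbf x,\mathbf u)\in\mathcal R(\mathcal P)$ when the applicable condition, (20) or (21), holds. Let $S_0=\operatorname{diag}(S_1,S_2)$, and set $\gamma^{-1}=0$ for $\gamma=\infty$.

**Theorem 4.** The data are informative for $\gamma$-safe MRC if and only if $\mathcal P^A$ and $\mathcal P^B$ are feasible and there are no $\mathbf x,\mathbf x_{\rm m},\mathbf r,\mathbf u^A,\mathbf u^B,\mathbf g$ and real $\Lambda=\left[\begin{smallmatrix}a&b\\-b&a\end{smallmatrix}\right]$ with $a^2+b^2\ge1$ such that

$$(\mathbf x,\mathbf u^A)\in\mathcal R(\mathcal P^A),\qquad(\mathbf r,\mathbf u^B)\in\mathcal R(\mathcal P^B),\tag{22}$$

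$$S_0\mathbf g=\begin{bmatrix}\mathbf x\\ \mathbf u^A+\mathbf u^B\end{bmatrix},\qquad\begin{bmatrix}Q&\mathbf x\Lambda-A_0\mathbf x-\hat B(\mathbf u^A+\mathbf u^B)\\ \star&\mathbf g^\top S_0\mathbf g\end{bmatrix}\ge0,\tag{23}$$

$$\mathbf x_{\rm m}\Lambda=A_{\rm m}\mathbf x_{\rm m}+B_{\rm m}\mathbf r,\quad\|\mathbf x\|_F^2+\|\mathbf r\|_F^2=1,\quad\|\mathbf r\|_F^2\le\gamma^{-2}\|\mathbf x-\mathbf x_{\rm m}\|_F^2.\tag{24}$$

Moreover, given matching gains $K,L$ are $\gamma$-safe if and only if there is no solution when (22) is replaced by $\mathbf u^A=(K-K_0)\mathbf x$, $\mathbf u^B=L\mathbf r$.

*Proof.* By Theorem 1, we may assume that both quadruples are feasible. First fix $A,B,K,L$. We claim that stability or the tracking bound fails if and only if there are $|\lambda|\ge1$ and complex vectors $x,x_{\rm m},r$, with $(x,r)\ne0$, such that

$$\lambda x=(A+BK)x+BLr,\qquad\lambda x_{\rm m}=A_{\rm m}x_{\rm m}+B_{\rm m}r,\qquad\|r\|\le\gamma^{-1}\|x-x_{\rm m}\|.$$

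If $A+BK$ is not Schur, take an eigenpair with $|\lambda|\geq 1$, and $r=0$, $x_{\rm m}=0$. If it is Schur and the bound fails, take $|\lambda|=1$ and $r\ne0$ with $\|G_e(\lambda)r\|\ge\gamma\|r\|$.

Conversely, suppose that such vectors exist and that $A+BK$ is Schur. Then $r\ne0$, so $\gamma<\infty$, and $x-x_{\rm m}=G_e(\lambda)r$. Thus $\|G_e(\lambda)\|\ge\gamma$, and the bound fails by the maximum modulus principle. This proves the claim.

Write $\lambda=a+ib$ and $\mathbf x=[\operatorname{Re}x\ \ \operatorname{Im}x]$, and similarly for the other vectors. After normalization, the conditions of the claim become (24) together with

$$\mathbf x\Lambda-A_0\mathbf x-\hat B(\mathbf u^A+\mathbf u^B)=[Y_1\ \ Y_2]\begin{bmatrix}\mathbf x\\ \mathbf u^A+\mathbf u^B\end{bmatrix},\tag{25}$$

where $\mathbf u^A=(K-K_0)\mathbf x$ and $\mathbf u^B=L\mathbf r$.

(*Sufficiency*): Suppose that some matching gains are not $\gamma$-safe. Then (24) and (25) hold for some $Y_1,Y_2$ satisfying (8). Lemma 7 gives (22). The inclusions of Lemma 6 show that $S_1>0$ and that $\mathbf u^A,\mathbf u^B$ have columns in $\operatorname{im}S_2$. So $\mathbf g$ exists, and Lemma 3 gives (23).

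(*Necessity*): Suppose that (22)–(24) have a solution. Lemma 7 gives matching gains with $(K-K_0)\mathbf x=\mathbf u^A$ and $L\mathbf r=\mathbf u^B$. Lemma 3 gives $Y_1,Y_2$ satisfying (8) and (25). By the claim, these gains are not $\gamma$-safe.

For given gains, the same argument applies without Lemma 7. ∎

In (22)–(24), the unknown matrices $K,L,A,B$ have disappeared. What remains can be expressed through a bounded number of quadratic forms, which has the following consequence.

**Theorem 5.** Suppose that the data, $\Phi$, the reference model, the tolerances and the weights are rational, and that $\gamma$ is rational or infinite. Then informativity in the sense of each of Definitions 1, 2 and 3 can be decided in time polynomial in the input size. The same holds for $\gamma$-safety of given rational matching gains.

*Proof.* The matrices (6) and (7) can be computed, and (14) checked, in polynomial time by rational linear algebra.

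For $Q\ne0$, collect $\alpha\ge0$ and (13) in one symmetric pencil $\mathcal M(\alpha)\ge0$. This inequality holds exactly when all coefficients of $s\mapsto\det(sI+\mathcal M(\alpha))$ are nonnegative. These coefficients are polynomials in $\alpha$, computable in polynomial time by interpolation. Univariate root isolation and sign determination [15, Ch. 10] then give $\mathcal A(\mathcal P)$ in polynomial time. This interval is bounded because $D\ge\alpha Q$. If it is nonempty, each endpoint is obtained as the unique root of a rational polynomial in a closed rational interval. This settles Definition 1.

For Definition 3, we bring (22)–(24) into the form of Lemma 5. The scalar unknowns are $a$, $b$, the two multipliers and, for $Q\neq0$, the endpoints of the two intervals. Each endpoint is pinned down by its polynomial and its isolating interval.

Each matrix inequality has the form

$$\begin{bmatrix}P&\mathbf w\\ \star&C\end{bmatrix}\ge0,\qquad C\in\mathbb S^2,$$

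where $P$ is affine in a multiplier and is positive semidefinite for all its allowed values. By (1), this is equivalent to the existence of $\mathbf z$ with $\mathbf w=P\mathbf z$ and $C-\mathbf z^\top P\mathbf z\ge0$. The last condition amounts to three scalar inequalities.

Collect the entries of all bold unknowns in a vector $\xi$. Every matrix equation now reads $\sum_jc_j\ell_j(\xi)=0$, with a bounded number of terms. Here each $\ell_j$ is a rational linear map, and each $c_j$ is $1$ or a scalar unknown. Such an equation is equivalent to the single scalar equation

$$\sum_{i,j}c_ic_j\operatorname{tr}\big(\ell_i(\xi)^\top\ell_j(\xi)\big)=0.$$

We are left with a bounded number of polynomial equations and weak inequalities in a bounded number of scalars and quadratic forms of $\xi$. These bounds do not depend on $n,m,p,T$, and all degrees and bit sizes are polynomial in the input size. Replace each inequality $\varphi\ge0$ by $\varphi-s^2=0$ with a new scalar $s$, and add the squares of all equations. Lemma 5 applies to the result. Given gains are treated in the same way.

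For Definition 2, Lemma 3 shows that $\mathcal E$ contains a matrix that is not Schur if and only if

$$\begin{bmatrix}D^A&\mathbf x\Lambda-A_{\rm m}\mathbf x\\ \star&\mathbf x^\top(\Gamma^A)^{-1}\mathbf x\end{bmatrix}\ge0,\qquad\|\mathbf x\|_F^2=1,\qquad a^2+b^2\ge1$$

has a solution. The same reduction applies, and Theorems 2 and 3 complete the proof. ∎

**Remark 3.** The exponent obtained from Lemma 5 is large, so Theorem 5 is not meant as a numerical method. Also, Definition 3 concerns *all* matching gains. We do not solve the problem of finding a safe matching gain when others are unsafe. That problem asks for a stabilizing gain in a prescribed convex set, as does static output feedback stabilization, which is NP-hard [16], [17].

## VI. Illustrative Example

We measure the cost of the eigenvalue assumption on a plant with an actuated integrator and an unactuated, lightly damped mode. The example uses two known phenomena. Real and complex stability radii can be far apart [18], and quadratic stability is governed by the complex radius [19].

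For $\varepsilon\in(0,1)$ and $d\in\mathbb R^2$, let

$$F_d=\begin{bmatrix}0&1\\ \varepsilon-1+d_1&2-2\varepsilon+d_2\end{bmatrix},$$

$$A_{\rm s}=\operatorname{diag}(F_0,1),\qquad A_{\rm m}=\operatorname{diag}(F_0,0),\qquad B_{\rm s}=B_{\rm m}=e_3.$$

Collect data with $x(0)=e_1$, $U_-=[0\ \ 0\ \ 1\ \ 0]$ and $w=0$. The matrix $Z=\operatorname{col}(X_-,U_-)$ is then invertible. For a noise level $\sigma>0$, take the weighted energy bound

$$\Phi=\operatorname{diag}\big(\sigma^2e_2e_2^\top,\,-(Z^\top Z)^{-1}\big).$$

This gives $S=I$, $Q=\sigma^2e_2e_2^\top$ and $(\hat A,\hat B)=(A_{\rm s},B_{\rm s})$. Choose $D^A=D^B=Q$, $\Gamma^A=\operatorname{diag}(1,1,\tfrac12)$ and $\Gamma^B=1$.

**Theorem 6.** For these data, the following statements hold.

1. If $\sigma<\varepsilon/\sqrt2$, the conditions of Theorem 3 are satisfied.
2. If $\sigma\ge\varepsilon/\sqrt2$, no gain $K$ stabilizes all systems in $\Sigma$.
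3. If $\sigma\ge\varepsilon^{3/2}/\sqrt2$, there are no $K$ and $P>0$ with $P-(A+BK)P(A+BK)^\top>0$ for all $(A,B)\in\Sigma$.

*Proof.* By the Jury test, $F_d$ is Schur if and only if

$$-d_1<\varepsilon,\qquad d_1+d_2<\varepsilon,\qquad d_1-d_2<4-3\varepsilon.$$

Hence $F_d$ is Schur for all $\|d\|\le\sigma$ exactly when $\sigma<\varepsilon/\sqrt2$.

1) We have $H=e_3e_3^\top$, and substitution shows that $\alpha=1$ satisfies (13) for both quadruples. Formula (15) gives $K=-e_3^\top$ and $L=1$. Every member of $\mathcal E$ has a zero last row and a leading block $F_d$ with $\|d\|\le\sigma$. It is therefore Schur, and Theorem 2 gives condition 2.

2) For $\|d\|\le\sigma$, the set $\Sigma$ contains $(\operatorname{diag}(F_d,1),e_3)$. For any $K$, the first two rows of its closed-loop matrix are $[F_d\ \ 0]$. At least one of these $F_d$ is not Schur.

3) Suppose that $K$ and $P$ exist. For the systems in part 2, the leading $2\times2$ block $P_1$ of $P$ satisfies $P_1>F_dP_1F_d^\top$ whenever $\|d\|\le\sigma$. Since $F_d^\top x=F_0^\top x+x_2d$, we get $x^\top P_1x>y^\top P_1y$ for all real $(x,y)\neq0$ with $\|y-F_0^\top x\|\le\sigma|x_2|$.

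The strict S-lemma [20, Sec. 2.6.3] concerns real quadratic forms $q_0,q_1$, where $q_1$ takes a positive value. If $q_0>0$ at all nonzero points where $q_1\ge0$, then $q_0-\alpha q_1$ is positive definite for some $\alpha\ge0$. Thus

$$x^*P_1x-y^*P_1y>\alpha\big(\sigma^2|x_2|^2-\|y-F_0^\top x\|^2\big)$$

for all real $(x,y)\ne0$. Adding the inequalities for real and imaginary parts extends this to complex vectors. Taking $y=\lambda x$ with $|\lambda|=1$ gives

$$\sigma|x_2|<\|(\lambda I-F_0^\top)x\|\qquad\text{for all }x\ne0.$$

Let $\chi$ be the characteristic polynomial of $F_0$, and take $x=(\lambda I-F_0^\top)^{-1}\operatorname{col}(1,\bar\lambda)$. Then $x_2=2/\chi(\lambda)$, so $\sigma<|\chi(\lambda)|/\sqrt2$. For $\operatorname{Re}\lambda=1-\varepsilon/2$ we have $\bar\lambda\chi(\lambda)=\varepsilon^2/2+i\varepsilon\operatorname{Im}\lambda$, whose squared modulus is $\varepsilon^3$. Hence $\sigma<\varepsilon^{3/2}/\sqrt2$. ∎

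In this example, Theorem 3 certifies every noise level at which a stabilizing gain exists. By Remark 1 and part 3, [1, Thm. 4] certifies no level $\sigma\ge\varepsilon^{3/2}/\sqrt2$, whatever tolerances and weights are chosen. The ratio of the two thresholds is $\varepsilon^{-1/2}$. It equals $100$ for $\varepsilon=10^{-4}$ and is unbounded as $\varepsilon\to0$.

## VII. Conclusions

For input/state data with a QMI noise bound, we have characterized informativity for approximate MRC with guaranteed stability without a Slater condition or an eigenvalue assumption. Matching reduces to at most one scalar unknown per gain, and stability reduces to an inertia test at finitely many frequencies. We have also determined when matching implies stability and a given tracking bound for the systems that explain the data. For rational problem data, these properties are decidable in polynomial time. Two questions remain open here: a numerically efficient version of Theorem 4, and the selection of a safe gain when only some matching gains are safe.
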